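# An exact minimax filtering approach for unknown memoryless sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax error of filtering a Gauss–Markov state through a sensor known only to be memoryless and within a Kullback–Leibler tolerance of its linear Gaussian model. For every detectable system and every tolerance, a linear time-invariant filter is optimal among all causal estimators. If the powers of the state matrix are unbounded, it remains optimal when the sensor is the same at all times. A frequency-domain test decides whether a linear Gaussian sensor is least favorable, in which case the optimum is a Kalman filter. Otherwise, for one output and no eigenvalue on the unit circle, the optimum is a rational filter with clipped gain and has no finite-dimensional realization.

*Keywords:* Robust filtering; memoryless sensors; Kullback–Leibler divergence; minimax risk.

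## 1 Introduction

Minimax filters protect against every model in an ambiguity set. The recursive filters of [2,3] solve a new game at each step. Optimality over a whole horizon is known mainly for two kinds of sets. In the first, the noise terms are uncorrelated or obey martingale-type constraints [4–7]. In the second, the joint law of all disturbances may be perturbed with arbitrary dependence [8–10]. In both cases a model can be replaced by the Gaussian model with the same moments without leaving the set.

Yi and Zorzi [1] drew attention to a different situation. The dynamics are trusted, and each observation is drawn from an unknown kernel $\tilde\psi_t(y_t|x_t)$. Their examples are bias, uniform noise, a dead zone and outliers. The game they solve, however, normalizes $\tilde\psi_t$ only on average over $x_t$. Their approximate least favorable model has memory, and stability is proved for small tolerances. The best achievable error for memoryless sensors was therefore left undetermined.

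The usual reduction to Gaussian models does not apply to this class. Memoryless sensors do not form a convex set of joint laws. Moreover, the Gaussian counterpart of a nonlinear memoryless sensor has colored noise, so it lies outside the class.

In this paper we prove the following.

1. For every detectable system and every tolerance, the asymptotic minimax error over time-varying memoryless sensors is the value $V$ of an explicit convex problem. A linear filter $G^\star$ attains it, and no nonlinear estimator does better (Theorem 4).
2. If $\sup_k|A^k|=\infty$, as for unstable systems and constant-velocity tracking models, the value is still $V$ for a single fixed sensor that meets the tolerance at every step. No amount of learning then improves the worst case (Theorem 6).
3. One inequality decides whether a linear Gaussian sensor is least favorable (Theorem 7). When it fails, for one output and no eigenvalue on the unit circle, $G^\star$ is a filter of order at most $n$ with its gain clipped at a constant level (Theorem 8).

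The upper bound builds on Bussgang's observation [11] that a memoryless function of a Gaussian signal correlates with the signal as a linear gain would. The Gaussian prior in the lower bound follows Pinsker [12], and the fixed sensor is built from a random scenery in the sense of [13]. Least favorable spectra that flatten a filter's gain are classical in robust Wiener filtering [14]. Non-rational optima are known in mixed $H_2/H_\infty$ control [15] and Wasserstein filtering [9]. The new point is that a spectral game gives the exact value for memoryless sensors, against all estimators.

Section 2 states the problem. Section 3 derives the minimax filter, and Section 4 constructs the fixed sensor. Section 5 describes the structure of the filter. Section 6 gives examples and Section 7 concludes.

*Notation.* The Euclidean and operator norms are both written $|\cdot|$. A causal filter is a power series $G=\sum_{k\ge0}G_k\zeta^k$ with real matrix coefficients, acting by $(Gy)_t=\sum_{k\le t}G_ky_{t-k}$. Integrals without limits are over the unit circle, with normalized Lebesgue measure unless another is shown. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius $L^2$ product and norm, and $\|G\|_\infty=\operatorname{ess\,sup}|G|$. The Hardy spaces of the disc are $H^2$ and $H^\infty$. For random sequences, $\langle u,z\rangle_N=N^{-1}\sum_{t<N}\mathbb E\,u_t^\top z_t$, with norm $\|\cdot\|_N$. The letter $\alpha$ denotes positive constants.

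## 2 Problem formulation

The state $x_t\in\mathbb R^n$ obeys the known model
$$x_t=Ax_{t-1}+Q^{1/2}w_t,\qquad x_0=Q^{1/2}w_0\sim\mathcal N(0,P_0),$$
where $Q,P_0>0$, the $w_t$ are independent, and $w_t\sim\mathcal N(0,I)$ for $t\ge1$. The nominal sensor is $\psi(\cdot|x)=\mathcal N(Cx,I_m)$. A general noise covariance $R>0$ is reduced to this case by rescaling $y$. We assume that $(A,C)$ is detectable and $C\ne0$.

A *memoryless sensor* is a sequence of Markov kernels $\tilde\psi_t$. Given the state path, the outputs $y_t\sim\tilde\psi_t(\cdot|x_t)$ are independent. Put
$$D_t=\mathbb E\,\mathrm{KL}\big(\tilde\psi_t(\cdot|x_t)\,\|\,\psi(\cdot|x_t)\big).$$
Then $\sum_{t<N}D_t$ is the divergence between the actual and nominal joint laws over $N$ steps. For a tolerance $c>0$, define
$$\mathcal B_N=\Big\{\tilde\psi:\sum_{t<N}D_t\le Nc\Big\},\qquad 
\mathcal B^{\rm fix}=\{\tilde\psi:\ \tilde\psi_t=\tilde\psi_0\text{ and }D_t\le c\text{ for all }t\}.$$

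**Relation between the ambiguity sets.** Time-varying sensors with $D_t\le c$ at every step form a class between $\mathcal B^{\rm fix}$ and $\mathcal B_N$. The divergence $D_t$ is the first one introduced in [1], whose ball then conditions it on past outputs. A memoryless sensor that meets the conditional bound almost surely has $D_t\le c$, so our upper bounds cover it. Our matching lower bounds concern the unconditional divergence.

An estimator $g$ is a sequence of Borel maps $g_t(y_0,\dots,y_t)$. Its risk is $r_N(g,\tilde\psi)=\|x-g\|_N^2$.

**Problem 1.** Find the limits of
$$R_N=\inf_g\sup_{\tilde\psi\in\mathcal B_N}r_N(g,\tilde\psi),\qquad R_N^{\rm fix}=\inf_g\sup_{\tilde\psi\in\mathcal B^{\rm fix}}r_N(g,\tilde\psi),$$
and an estimator that attains them.

## 3 Minimax filter

Let $X=(I-\zeta A)^{-1}Q^{1/2}$, so that $x=Xw$. The linear time-invariant filters with bounded nominal risk form the affine space
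$$\mathcal G=\{G\in H^2:\ T_G:=(I-GC)X\in H^2\}.$$
Let $\mathcal F=\{F\in\mathbb R^{m\times n}:FA^k\to0\}$. For $F\in\mathcal F$, the function $FX$ is stable and rational, and $(A,C+F)$ is detectable.

A *surrogate* is a triple $\sigma=(F,O,h)$. Here $F\in\mathcal F$ is a gain error and $O>0$ is a noise covariance. The filter $h$, which shapes an interference, has $m$ rows and absolutely summable coefficients. With $\Gamma_G=\sum_kG_k^\top G_k$ and $d(O)=\operatorname{tr}O-\ln\det O-m$, set
$$J(G,\sigma)=\|T_G-GFX\|^2+\operatorname{tr}(\Gamma_GO)+\|Gh\|^2,$$
$$\Delta(\sigma)=\|FX\|^2+d(O)+\|h\|^2.$$
Let $\mathcal S=\{\sigma:\Delta(\sigma)\le2c\}$, and let $\mathcal S_0$ be the subset on which $h$ is a polynomial and $\Delta<2c$. Define
$$\Phi(G)=\sup_{\sigma\in\mathcal S}J(G,\sigma),\qquad \kappa(\sigma)=\inf_{G\in\mathcal G}J(G,\sigma),\qquad V=\inf_{G\in\mathcal G}\Phi(G).$$

If $h$ has degree $p$, then $J(G,\sigma)$ is the limiting error of $G$ in the Gaussian model
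$$y_t=(C+F)x_t+z_t+O^{1/2}\varepsilon_t,\qquad z_t=\sum_{j=0}^ph_{p-j}\eta_{t+j},\tag{1}$$
where $\eta$ and $\varepsilon$ are standard white noises, independent of each other and of $x$. With state $(x_t,\eta_t,\dots,\eta_{t+p})$, this model is detectable and reachable. By standard Kalman theory [16], the conditional covariance of $x_t$ converges, from any initial covariance, to a matrix $\Sigma_\sigma$. The steady-state Kalman filter $K_\sigma$ is a stable rational member of $\mathcal G$, and
$$\operatorname{tr}\Sigma_\sigma=J(K_\sigma,\sigma)=\kappa(\sigma).$$

**Lemma 2.**

(a) *$\Phi$ has a unique minimizer $G^\star$. Moreover, $V=\sup_{\mathcal S_0}\kappa$ and $\Phi(G)=\sup_{\mathcal S_0}J(G,\cdot)$.*

(b) *$\Phi(G)$ is finite exactly when $G\in H^\infty$. For such $G\neq0$, it is the minimum, over $\lambda\ge\|G\|_\infty^2$ with $\lambda I>\Gamma_G$, of*
$$\begin{aligned}\Psi(G,\lambda)&=\max_{F,O}\big\{J(G,(F,O,0))+\lambda(2c-\Delta(F,O,0))\big\}\\
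&=2\lambda c-\lambda\ln\det(I-\Gamma_G/\lambda)+\max_{F\in\mathcal F}\big\{\|T_G-GFX\|^2-\lambda\|FX\|^2\big\}.\end{aligned}\tag{2}$$
*The function being maximized is concave with negative definite Hessian, and the maximizer has $O=(I-\Gamma_G/\lambda)^{-1}$.*

*Proof.* Given $\sigma_1,\sigma_2$ and $\theta\in[0,1]$, form $\sigma$ by averaging $F$ and $O$ with weights $\theta,1-\theta$ and taking
$$h=\big[\sqrt\theta\,h_1,\ \ \sqrt{1-\theta}\,h_2,\ \ \sqrt{\theta(1-\theta)}\,(F_1-F_2)X\big].$$
Expanding the squares and using the convexity of $d$ gives, for every $G$,
$$J(G,\sigma)=\theta J(G,\sigma_1)+(1-\theta)J(G,\sigma_2),\qquad \Delta(\sigma)\le\theta\Delta(\sigma_1)+(1-\theta)\Delta(\sigma_2).\tag{3}$$
On $\mathcal S$ the matrices $F$, $O$ and $O^{-1}$ are bounded. Hence
$$J(G,\sigma)\ge\alpha(\|G\|^2+\|T_G\|^2),\qquad\sigma\in\mathcal S.\tag{4}$$
Since $\sup_h\|Gh\|/\|h\|=\|G\|_\infty$, the value $\Phi(G)$ is finite exactly when $G\in H^\infty$. In particular, it is finite at the nominal Kalman filter.

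(a) By (4), all minimizations can be restricted to one closed bounded convex set of pairs $(G,T_G)\in H^2\times H^2$. This set is weakly compact, and $J(\cdot,\sigma)$ is convex and weakly lower semicontinuous on it. Fan's theorem [17] gives $\min\sup=\sup\min$ under these conditions, provided every convex combination of two payoffs $J(\cdot,\sigma_i)$ is dominated by a third. This is (3). The minimizer is unique because $J(\cdot,\sigma)$ is strongly convex in $H^2$, uniformly on $\mathcal S$.

To pass to $\mathcal S_0$, mix $\sigma$ with $(0,I,0)$ as in (3) and then truncate $h$. The truncations converge uniformly on the circle. By (4), for each $\epsilon>0$ we obtain $\sigma'\in\mathcal S_0$ with $J(\cdot,\sigma')\ge(1-\epsilon)J(\cdot,\sigma)$.

(b) The bound $\|Gh\|^2\le\lambda\|h\|^2$ gives $\Phi(G)\le\Psi(G,\lambda)$. By (3), $\Phi(G)$ is concave and nondecreasing in $c$. A supergradient $2\lambda\ge0$ at $c$ satisfies
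$$J(G,\sigma)+\lambda(2c-\Delta(\sigma))\le\Phi(G)\quad\text{for every surrogate }\sigma.$$
Boundedness in $h$ forces $\lambda\ge\|G\|_\infty^2>0$, and boundedness in $O$ forces $\lambda I>\Gamma_G$. So the minimum is attained. Maximizing over $O$ gives the stated formulas.

The quadratic part in $F$ is $-\int\operatorname{tr}\,(FX)^*(\lambda I-G^*G)FX\le0$. If it vanishes, then $(\lambda I-G^*G)F=0$ almost everywhere, because $X$ is invertible almost everywhere. Integrating gives $(\lambda I-\Gamma_G)F=0$, so $F=0$. ∎

The next lemma uses the absence of memory. It shows that stationarity with respect to linear gain errors implies stationarity with respect to all memoryless distortions.

**Lemma 3.** *Let $G\in H^\infty$ and $U,Y\in H^2$ satisfy $\langle U,GFX\rangle+\langle Y,FX\rangle=0$ for all $F\in\mathcal F$. Then*
$$\langle Uw,Gz\rangle_N+\langle Yw,z\rangle_N\to0,\tag{5}$$
*uniformly over sequences with $\|z\|_N\le1$ in which each $z_t$ is a function of $x_t$ alone.*

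*Proof.* Put $W=G^*U+Y$. Let $\rho$ be the upper limit, as $N\to\infty$, of the supremum of the expression in (5). We first show that for polynomial $G,U,Y$, without the orthogonality hypothesis,
$$\rho\le\sup\{\langle W,FX\rangle:\ F\in\mathcal F,\ \|FX\|\le1\}.\tag{6}$$
Move $G$ to the other side of the inner product. The expression becomes $\langle u,z\rangle_N$, where $u_t=\sum_jW_jw_{t-j}$ is a finite sum. This formula fails only at boundedly many times, which contribute $O(N^{-1/2})$.

We may replace $u_t$ by $\mathbb E[u_t|x_t]$, which is linear in $x_t$. Its $L^2$ norm therefore equals $\mathbb E\,u_t^\top F_tx_t$ for some matrix $F_t$ with $\mathbb E|F_tx_t|^2\le1$. The $F_t$ are bounded because $Q>0$. Any subsequential limit $F$ satisfies $\sum_k\operatorname{tr}\,FA^kQ(FA^k)^\top\le1$, so $F\in\mathcal F$ and $\|FX\|\le1$. Along that subsequence,
$$\mathbb E\,u_t^\top F_tx_t=\sum_{j\ge0}\operatorname{tr}\,W_j^\top F_tA^jQ^{1/2}\to\langle W,FX\rangle.$$
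The Cauchy–Schwarz inequality now gives (6).

In general, choose polynomials $U',Y'$ within $\epsilon$ of $U,Y$ in $H^2$. Then choose a polynomial $G'$ with $\|G-G'\|\,\|U'\|_\infty\le\epsilon$. The first replacement changes (5) by $O(\epsilon)$, since $\|Gz\|_N\le\|G\|_\infty$.

The second also changes it by $O(\epsilon)$. Indeed, the $N$-block Toeplitz matrix of $G-G'$ has Frobenius norm at most $\sqrt N\|G-G'\|$, while the stacked vector $U'w$ has covariance at most $\alpha\|U'\|_\infty^2I$.

Finally, $W'=G'^*U'+Y'$ is within $O(\epsilon)$ of $W$, which is orthogonal to every $FX$. By (6), $\rho=O(\epsilon)$. ∎

The lower bounds use a truncated form of the Bayes risk. Let $m_b(\Sigma)=\mathbb E\min(|e|^2,b)$ for $e\sim\mathcal N(0,\Sigma)$. Suppose that, given some data, $x$ is Gaussian with deterministic covariance $\Sigma$. Anderson's inequality [18] says that a Gaussian law gives a ball of fixed radius the most mass when the ball is centered at the mean. Hence, for any function $g$ of the data and any event $E$,
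$$\mathbb E\big[\min(|x-g|^2,b)\,1_E\big]\ge m_b(\Sigma)-b\,\mathbb P(E^c).\tag{7}$$

**Theorem 4.** *For every $c>0$ and $G\in\mathcal G$,*
$$\lim_{N\to\infty}\sup_{\tilde\psi\in\mathcal B_N}r_N(G,\tilde\psi)=\Phi(G),\qquad \lim_{N\to\infty}R_N=V<\infty.$$
*Thus $G^\star\in H^\infty$ is asymptotically minimax among all causal estimators. It is the only linear time-invariant filter with this property.*

*Proof. Upper bound.* The case $G=0$ is trivial, so let $0\ne G\in H^\infty$. Take the minimizing $\lambda$ and the maximizing $F$ in Lemma 2(b), and put $U=T_G-GFX$. Stationarity in $F$ is the hypothesis of Lemma 3 with $Y=\lambda FX$.

For $\tilde\psi\in\mathcal B_N$, write $y_t=Cx_t+\mu_t+v_t$, where $\mu_t=\mathbb E[y_t|x_t]-Cx_t$. Let $O_t=\mathbb E\,v_tv_t^\top$. Finite divergence ensures that these moments exist. The maximum entropy property of Gaussian laws and the convexity of $d$ give
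$$\mathbb E|\mu_t|^2+d(O_t)\le2D_t.\tag{8}$$
The $v_t$ are uncorrelated with each other and with every square-integrable function of the state path.

Put $z_t=\mu_t-Fx_t$. This is a function of $x_t$, and $\|z\|_N$ is uniformly bounded by (8). The estimation error is $Uw-Gz-Gv$. Uniformly on $\mathcal B_N$, Lemma 3 gives
$$\begin{aligned}\|Uw-Gz\|_N^2&\le\|Uw\|_N^2+2\lambda\langle Fx,z\rangle_N+\lambda\|z\|_N^2+o(1)\\&=\|U\|^2-\lambda\|FX\|^2+\lambda\|\mu\|_N^2+o(1).\end{aligned}$$
Also,
$$\|Gv\|_N^2\le\frac1N\sum_{t<N}\operatorname{tr}(\Gamma_GO_t)\le-\lambda\ln\det(I-\Gamma_G/\lambda)+\frac\lambda N\sum_{t<N}d(O_t).$$
Adding these bounds and using (8) gives $r_N(G,\tilde\psi)\le\Psi(G,\lambda)+o(1)=\Phi(G)+o(1)$.

*Lower bound.* Fix $\sigma=(F,O,h)\in\mathcal S_0$ and draw $z$ as in (1). Each realization defines a memoryless sensor $\tilde\psi_t(\cdot|x)=\mathcal N((C+F)x+z_t,O)$, for which
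$$2D_t=\mathbb E|Fx_t|^2+|z_t|^2+d(O).$$
By the law of large numbers, the event $E_N$ that this sensor lies in $\mathcal B_N$ has probability tending to one. After averaging over $z$, the pair $(x,y)$ follows (1). Applying (7) with $E=E_N$ gives $\liminf R_N\ge m_b(\Sigma_\sigma)$. Let $b\to\infty$ and use Lemma 2(a) to obtain $\liminf R_N\ge V$.

For fixed $G\in\mathcal G$, the errors under (1) are Gaussian with bounded variances. Discarding $E_N^c$ therefore changes the risk by $o(1)$. So the worst-case risk of $G$ is asymptotically at least $\sup_{\mathcal S_0}J(G,\cdot)=\Phi(G)$. ∎

## 4 Least favorable sensor

The sensor just constructed has a bias that changes with time. We now show that a fixed nonlinearity can produce the same effect, because the state keeps entering regions it has not visited before.

**Lemma 5.** *Suppose $\sup_k|A^k|=\infty$. For all $s,j\ge0$ and $k\ge1$, with $t=s+j+k$,*
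$$\mathbb E|x_t-A^jx_s|^2\ge\alpha tk^2,\qquad \mathbb E|A^jx_s|^2\ge\alpha s^3,\qquad \mathbb E|(A^{j+k}-A^j)x_s|^2\ge\alpha s.$$

*Proof.* For all $i\ge0$ and $k\geq1$ we have $|A^i|\ge\alpha(i+1)$ and $|A^{i+k}-A^i|\ge\alpha k$. This is clear if $A$ has an eigenvalue outside the closed unit disc. Otherwise $A$ has a nontrivial Jordan block at some $\gamma$ with $|\gamma|=1$. Then $|\pi(A)|\ge\alpha\max(|\pi(\gamma)|,|\pi'(\gamma)|)$ for every polynomial $\pi$, and $|(i+k)\gamma^k-i|\ge k$.

Now
$$x_t-A^jx_s=\sum_{i=0}^s(A^{i+j+k}-A^{i+j})Q^{1/2}w_{s-i}+\sum_{i<j+k}A^iQ^{1/2}w_{t-i}.$$
Its second moment is at least $\alpha[(s+1)k^2+(j+k)^3]\ge\alpha tk^2$. The other two bounds follow by expanding $x_s$ in the same way. ∎

We combine Lemma 5 with a small-ball bound, obtained from the coordinate of largest variance. A Gaussian vector with covariance $\Sigma$ lies in any given coordinate cube of side $2\ell$ with probability at most
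$$\ell\sqrt{n/\operatorname{tr}\Sigma}.\tag{9}$$

**Theorem 6.** *If $\sup_k|A^k|=\infty$, then $R_N^{\rm fix}\to V$ for every $c>0$. Moreover, for every estimator $g$ and every $\epsilon>0$, some $\tilde\psi\in\mathcal B^{\rm fix}$ satisfies $\limsup_Nr_N(g,\tilde\psi)\ge V-\epsilon$.*

*Proof.* Since $\mathcal B^{\rm fix}\subset\mathcal B_N$, only lower bounds are needed. Fix $\sigma=(F,O,h)\in\mathcal S_0$, with $h$ of degree $p$. Fix also a level $b$, a window length $M$ and a number $\delta>0$.

*Step 1: the sensor.* Partition $\mathbb R^n$ into cubes of side $\ell$ centered on $\ell\mathbb Z^n$, and let $q(x)$ be the cube containing $x$. Attach to the cubes standard Gaussian vectors $\xi(q)$, independent of each other and of everything else. Define
$$f(x)=\sum_{j=0}^ph_{p-j}\,\xi(q(A^jx)),\qquad
\tilde\psi(\cdot|x)=\begin{cases}\mathcal N(Cx,I),&|x|\le r,\\ \mathcal N((C+F)x+f(x),O),&|x|>r.\end{cases}$$
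We say that $x$ *reads* the cubes $q(A^jx)$, $0\le j\le p$. We generate the sensor noise from a standard white sequence $\varepsilon_t$.

The law of $x_{s+j}-A^jx_s$ does not depend on $s$. By unimodality, a centered scalar Gaussian of any variance is within $\sqrt\ell$ of $\ell(\mathbb Z+\frac12)$ with probability at most $8/\sqrt\ell$, for $\ell\ge16$. We can therefore fix $\ell$ so large that, for every $\tau$, with probability at least $1-\delta$,
$$q(A^jx_s)=q(x_{s+j})\quad\text{for all }\tau\le s\le\tau+M,\ 0\le j\le p.\tag{10}$$

*Step 2: the tolerance holds at all times.* We have $2D_t\le I_t+d(O)$, where
$$I_t=\mathbb E\big[|Fx_t+f(x_t)|^2\,\big|\,\xi\big].$$
For fixed $x$, the vector $f(x)$ is centered with second moment at most $(p+1)\|h\|^2$. The second moment equals $\|h\|^2$ if $x$ reads distinct cubes. By Lemma 5 and (9), $x_t$ does so with probability tending to one. Hence $\mathbb EI_t+d(O)\to\Delta(\sigma)<2c$.

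To bound $\operatorname{Var}I_t$, consider two points $x,x'$. The covariance over $\xi$ of $|Fx+f(x)|^2$ and $|Fx'+f(x')|^2$ vanishes unless they read a common cube. It is always at most $\alpha(1+|Fx|^2)(1+|Fx'|^2)$.

Two independent copies of $x_t$ read a common cube with probability $O(t^{-3/2})$, again by Lemma 5 and (9). Each moment of $Fx_t$ is bounded in $t$. Hölder's inequality with exponents $4$ and $4/3$ gives $\operatorname{Var}I_t=O(t^{-9/8})$, which is summable.

By Chebyshev's inequality there is a $t_0$, independent of $r$, such that $D_t\le c$ for all $t\ge t_0$ with probability at least $1-\delta$. For each $t<t_0$, $\mathbb ED_t\to0$ as $r\to\infty$. Fix $r$ so that $\mathbb P(\tilde\psi\in\mathcal B^{\rm fix})\ge1-2\delta$.

*Step 3: coupling with the surrogate.* Let $t$ be large and $\tau=t-M$. Call a cube *old* if it is read by one of $x_0,\dots,x_\tau$. Let $\mathcal H$ be generated by $(x_s,\varepsilon_s)_{s\le\tau}$ and the values of $\xi$ on old cubes. It determines $y_0,\dots,y_\tau$ and the vectors
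$$\eta_{\tau+j}:=\xi(q(A^jx_\tau)),\qquad0\le j\le p.$$

For $\tau+p<u\le t+p$, call $u$ *fresh* if $q(x_u)$ is not old and differs from $q(x_{u'})$ for all $\tau+p<u'<u$. Put $\eta_u=\xi(q(x_u))$ if $u$ is fresh. Otherwise let $\eta_u$ be an auxiliary independent standard Gaussian vector.

Freshness depends only on the state path. Given that path, $\varepsilon$ and $\mathcal H$, these $\eta_u$ are therefore independent standard Gaussian vectors. In particular, they are independent of $(x,\varepsilon,\mathcal H)$.

Define $y'_s$ for $\tau<s\le t$ by (1), using these $\eta$ and $\varepsilon$. Given $\mathcal H$ and $y'$, the state $x_t$ is Gaussian. Its covariance $\Sigma^{(M)}$ is that of $M$ Kalman steps started from a known augmented state, so $\Sigma^{(M)}\to\Sigma_\sigma$ as $M\to\infty$.

If $u$ is not fresh, then $q(x_u)=q(A^jx_s)$ for some $j\le p$ and some $s$ with $k=u-s-j\ge1$. By Lemma 5 and (9), this has probability at most
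$$\alpha\sum_{k=1}^u\frac1{k\sqrt u}\to0.$$
Also $\mathbb P(|x_s|\le r)\to0$. If (10) holds, every $u$ is fresh, and $|x_s|>r$ throughout the window, then $y_s=y'_s$ for $\tau<s\le t$. This event has probability at least $1-\delta-o(1)$.

*Step 4: conclusion.* On that event, $g_t$ equals a function of $\mathcal H$ and $y'$. By (7), uniformly in $g$,
$$\mathbb E\big[\min(|x_t-g_t|^2,b)\,1_{\{\tilde\psi\in\mathcal B^{\rm fix}\}}\big]\ge m_b(\Sigma^{(M)})-3b\delta-o(1).$$
Choosing $\sigma,b,M,\delta$ in this order makes the limit of the right side exceed $V-\epsilon$. Averaging over $t<N$ proves the first claim.

The law of $\xi$ does not depend on $N$, and the truncated risks are bounded by $b$. The reverse Fatou lemma therefore gives one realization $\tilde\psi\in\mathcal B^{\rm fix}$ satisfying the second claim. ∎

## 5 Filter structure

A surrogate with $h=0$ is itself a memoryless sensor, namely $\mathcal N((C+F)x,O)$. Consider the finite-dimensional problem
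$$V_{\rm lin}=\max\{\kappa(F,O,0):\ \|FX\|^2+d(O)\le2c\}\le V.\tag{11}$$
Its objective is smooth, because it is computed from the stabilizing solution of an algebraic Riccati equation. Let $(\bar F,\bar O)$ be any maximizer. Let $K$ be the steady-state Kalman filter of the model $(A,Q,C+\bar F,\bar O)$.

**Theorem 7.** *We have $V=V_{\rm lin}$ if and only if*
$$\|K\|_\infty^2\,\operatorname{tr}(I-\bar O^{-1})\le\|K\|^2.\tag{12}$$
*In that case $G^\star=K$. Condition (12) holds for all sufficiently small $c$.*

*Proof.* Put $\bar\sigma=(\bar F,\bar O,0)$. If $K=0$, then (12) holds and $V_{\rm lin}=\|X\|^2=\Phi(0)$, so all claims about this case follow.

Let $K\ne0$. The function $\kappa(F,O,0)$ lies below $J(K,(F,O,0))$ and touches it at $\bar\sigma$, so their gradients agree there. The constraint in (11) is convex and strictly feasible. Hence $(\bar F,\bar O)$ is a stationary point of $J(K,\cdot)-\lambda\Delta$ for some multiplier $\lambda\ge0$.

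Stationarity in $O$ reads $\Gamma_K=\lambda(I-\bar O^{-1})$. Thus $\lambda>0$, $\lambda I>\Gamma_K$, and the constraint is active. Taking traces shows that (12) is equivalent to $\|K\|_\infty^2\le\lambda$.

If this inequality holds, the stationary point is the maximizer in (2), by concavity. Then $\Phi(K)\le\Psi(K,\lambda)=V_{\rm lin}$, so $V=V_{\rm lin}$ and $G^\star=K$.

Conversely, suppose $V=V_{\rm lin}$. Then $V\ge J(G^\star,\bar\sigma)\ge\kappa(\bar\sigma)=V$, so $G^\star=K$. Take $\lambda'\ge\|K\|_\infty^2$ with $\Psi(K,\lambda')=V$. The pair $(\bar F,\bar O)$ attains this maximum, so $\bar O=(I-\Gamma_K/\lambda')^{-1}$. Thus $\lambda'=\lambda$, and (12) follows.

As $c\to0$, $\bar O\to I$ and $K$ tends in $H^\infty$ to the nominal Kalman filter, which is nonzero. This proves the last claim. ∎

When $A=0$, the filter $K$ is constant and $\|K\|_\infty^2=|\Gamma_K|$, so (12) always holds. Its failure is caused by the dynamics.

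**Theorem 8.** *Let $m=1$, let $A$ have no eigenvalue on the unit circle, and suppose that (12) fails. Then there are $\lambda>0$ and a stable rational filter $B$ of order at most $n$ such that*
$$G^\star=\phi B,\qquad|\phi|=\min\big(1,\sqrt\lambda/|B|\big)\ \text{ on the circle},\tag{13}$$
*where $\phi$ is a scalar outer (minimum-phase) function. The set where $|B|^2>\lambda$ is a nonempty union of at most $n$ arcs, and its complement has positive measure. The impulse response of $G^\star$ does not decay exponentially. In particular, no finite-dimensional linear time-invariant filter is asymptotically minimax over $\mathcal B_N$.*

*Proof.* First, $G^\star\ne0$. Otherwise $A$ is stable and $V=\|X\|^2$. If $2c\ge\|CX\|^2$, then $F=-C$ gives $V_{\rm lin}=V$, contrary to Theorem 7. If $2c<\|CX\|^2$, then for small $\epsilon>0$,
$$\Phi(\epsilon C^\top)\le\|X\|^2-2\epsilon\|CX\|\big(\|CX\|-\sqrt{2c}\big)+O(\epsilon^2)<V,$$
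which is impossible. We may thus take the minimizing $\lambda$ of Lemma 2(b), for which $\Psi(G^\star,\lambda)=V$.

*Step 1: a least favorable spectrum.* Choose $\sigma_k\in\mathcal S$ with $\kappa(\sigma_k)\to V$. Along a subsequence, $(F_k,O_k)\to(F,O)$, and the measures with densities $|h_k|^2$ converge weakly to a measure $\nu$. Let $Z$ be the density of its absolutely continuous part and $\nu_s$ its singular part. Write $J_0(G)=J(G,(F,O,0))$. For every rational $G\in\mathcal G$,
$$J_0(G)+\int|G|^2d\nu=\lim_kJ(G,\sigma_k)\ge V.$$

Let $K_0$ be the nominal Kalman filter and $a=\det(I-\zeta A)$. Let $a_u$ be the real polynomial whose zeros are the poles of $CX$ in the disc, with their orders. Then $a_u$ divides $a$, has no zeros on the circle, and $\mathcal G=K_0+a_uH^2$.

The closure of the analytic polynomials in $L^2$ of a finite measure on the circle is the direct sum of their closure for the absolutely continuous part and the whole $L^2$ space of the singular part [19]. Given $Y\in H^\infty$, we can therefore find polynomials $Y_k$ tending to $Y$ in $L^2$ with weight $1+Z$, and to $-K_0/a_u$ in $L^2(\nu_s)$. By conjugate symmetry they can be taken real. Applying the last inequality to $K_0+a_uY_k$ gives
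$$J_0(G)+\int|G|^2Z\ge V\quad\text{for all }G\in\mathcal G\cap H^\infty.\tag{14}$$

On the other hand, (2) and the budget constraint give
$$J_0(G^\star)\le V-\lambda\big(2c-\Delta(F,O,0)\big)\le V-\lambda\int Z.$$
Since $|G^\star|^2\le\lambda$, equality holds in (14) at $G^\star$, and
$$|G^\star|^2=\lambda\quad\text{almost everywhere on }\{Z>0\}.\tag{15}$$
The set $\{Z>0\}$ has positive measure, since otherwise (14) would give $V_{\rm lin}\ge V$.

*Step 2: factorization.* Put $H=C+F$ and $S=|HX|^2+O$. By the Fejér–Riesz theorem, $|a|^2S=|\chi|^2$ for a real polynomial $\chi$ of degree at most $n$ with no zeros in the closed disc. Let $\phi$ be the outer function with $|\phi|^2=S/(S+Z)$ and $\phi(0)>0$. Then $\phi\in H^\infty$ and $1/\phi\in H^2$.

Differentiate the left side of (14) at its minimizer $G^\star$, in the directions $a\zeta^ke_i$ for $k\ge0$ and the coordinate vectors $e_i$. It follows that
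$$\bar a\,\big[G^\star(S+Z)-XX^*H^\top\big]$$
has only Fourier coefficients of negative index.

Multiply by $a$, and note that $aX$ is a polynomial of degree at most $n-1$. We find that $G^\star|\chi|^2/|\phi|^2$ has no Fourier coefficient of index $n$ or more. This property survives multiplication by the conjugate of $\phi/\chi\in H^\infty$. So $G^\star\chi/\phi$, which lies in $H^2$, is a polynomial of degree at most $n-1$. Hence $B=G^\star/\phi$ is stable and has order at most $n$.

Where $Z>0$, we have $|\phi|<1$ and $|\phi||B|=\sqrt\lambda$ by (15). Where $Z=0$, we have $|\phi|=1$ and $|B|\le\sqrt\lambda$. This proves (13).

*Step 3: non-rationality.* Since $\|G^\star\|^2=\Gamma_{G^\star}<\lambda$, the set where $|G^\star|^2<\lambda$ has positive measure. The trigonometric polynomial $|\chi B|^2-\lambda|\chi|^2$ thus takes both signs. Its degree is at most $n$, which bounds the number of arcs.

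If the impulse response decayed exponentially, $|G^\star|^2$ would be real-analytic on the circle. Being equal to $\lambda$ on an arc, it would equal $\lambda$ everywhere, a contradiction. ∎

The next result shows that the growth hypothesis in Theorem 6 cannot be dropped.

**Proposition 9.** *Let $A$ be stable and $x$ stationary. If (12) holds, then $R_N^{\rm fix}\to V$. If $m=1$ and (12) fails, then $\limsup R_N^{\rm fix}<V$.*

*Proof.* The first claim holds because the maximizing sensor in (11) belongs to $\mathcal B^{\rm fix}$.

For the second, let $\lambda$ be as in Theorem 8. Let $\sigma^\circ=(F^\circ,O^\circ,0)$ be the maximizer in $\Psi(G^\star,\lambda)$, and put $G_\epsilon=G^\star+\epsilon(K_{\sigma^\circ}-G^\star)$. Since $G^\star$ is not rational, it differs from $K_{\sigma^\circ}$. So $J(G_\epsilon,\sigma^\circ)$ has a negative derivative at $\epsilon=0$.

The maximum in (2) is nondegenerate. Formula (2) therefore defines $\Psi(G_\epsilon,\lambda)$ for small $\epsilon$, with that same derivative. Hence $\Psi(G_\epsilon,\lambda)<V$ for small $\epsilon>0$.

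For a sensor in $\mathcal B^{\rm fix}$, write
$$y_t=\bar\mu+(C+F)x_t+z(x_t)+v_t,$$
where $v_t$ is as in Theorem 4 and $z(x_t)$ is orthogonal to constants and to $x_t$. Since $\mathbb E[x_s|x_t]$ is linear, the three random terms are uncorrelated at all lags. With $O=\mathbb Ev_t^2$, (8) gives $\|FX\|^2+\mathbb Ez^2+d(O)\le2c$.

The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation [20]. So the autocorrelations of $z(x_t)$ obey an exponential bound that does not depend on the sensor. The normalized spectral densities $Z$ obeying this bound are real-analytic and form a compact set in the uniform norm. None vanishes on a set of positive measure, so $\max_Z\int|G^\star|^2Z<\lambda$. The same holds for $G_\epsilon$ when $\epsilon$ is small.

The stationary error of $G_\epsilon$ applied to $y-\bar\mu$ is thus at most
$$J(G_\epsilon,(F,O,0))+\lambda\,\mathbb Ez^2\le\Psi(G_\epsilon,\lambda).$$
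The spectral density of $y-\bar\mu$ is bounded uniformly over $\mathcal B^{\rm fix}$. Hence convergence to the stationary error is uniform, and the running mean of $y$ estimates $\bar\mu$ with mean square error $O(1/t)$. Substituting it for $\bar\mu$ changes the risk by $o(1)$. ∎

## 6 Examples

### 6.1 Worst case analysis of a first-order model

Let $n=m=1$ and $0<A<1$. Let $x$ be stationary with unit variance, and put $s=C^2$. For $c\ge s/2$ the sensor can cancel the signal, and $G^\star=0$.

For $c<s/2$, problem (11) amounts to minimizing $(C+F)^2/O$. Its solution is $C+\bar F=uC$ and $\bar O=1+u(1-u)s$, where $u\in(0,1)$ is the unique solution of
$$2c=(1-u)s-\ln\big(1+u(1-u)s\big).$$
The filter $K$ is a multiple of $1/(1-\beta\zeta)$, where $\beta\in(0,1)$ satisfies
$$A(\beta+\beta^{-1})=1+A^2+(1-A^2)u^2s/\bar O.$$
Condition (12) becomes $\beta(2\bar O-1)\le1$, that is,
$$(1-A)^2+\frac{(1-A^2)u^2s}{\bar O}\ \ge\ \frac{4A(\bar O-1)^2}{2\bar O-1}.$$
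This holds near both ends of $0<c<s/2$, but it can fail in between. For $A=0.9$ and $s=4$, with rounded thresholds:

| Tolerance | Minimax filter over $\mathcal B_N$ |
|---|---|
| $0<c\le0.077$ | Kalman filter for $(uC,\bar O)$ |
| $0.077<c<1.944$ | Clipped first-order filter, non-rational |
| $1.944\le c<2$ | Kalman filter for $(uC,\bar O)$ |
| $c\ge2$ | Zero |

### 6.2 A dead zone

Even for stable dynamics, a fixed sensor can be worse than every linear Gaussian sensor by an arbitrarily large factor. In the same model, fix $c<s/2$ and put $b=\sqrt{2c/s}<1$. The sensor
$$y_t=Cx_t1_{\{|x_t|>b\}}+\varepsilon_t$$
has divergence at most $c$ at every state.

Suppose $1-A^2\le b^2/16$. Choose $k$ with $v=1-A^{2k}\in[b^2/16,b^2/8]$, and put $\tau=t-k$. Let $E$ be the event that $|x_\tau|\le b/2$ and the state stays in $[-b,b]$ until time $t$. The martingale $A^{-j}x_{\tau+j}-x_\tau$ has variance at most $b^2/7$ at $j=k$. By Kolmogorov's inequality, $\mathbb P(E|x_\tau)\ge3/7$ whenever $|x_\tau|\le b/2$.

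Reveal $x_0,\dots,x_\tau$, the noise $\varepsilon$ and $1_E$. On $E$, these determine $y_0,\dots,y_t$, and the conditional density of $x_t$ is at most $7/(3\sqrt{2\pi v})$. A density bounded by $M$ has variance at least $1/(12M^2)$. Since $\mathbb P(E)\ge0.15\,b$, every estimator has
$$\mathbb E|x_t-g_t|^2\ge b^3/1200\qquad(t\ge k),$$
even if it knows the sensor.

In contrast, the scalar Riccati equation gives $\kappa(F,O,0)^2\le(1-A^2)O/(C+F)^2$. Thus $V_{\rm lin}\to0$ as $A\to1$.

### 6.3 Comparison with the update-resilient filter

Let $A=C=1$, so that $\mathcal F=\{0\}$. The filter with gain $L\in(0,1)$ is $G_L=L/(1-(1-L)\zeta)$. It has $\|G_L\|_\infty=1$ and $\|G_L\|^2=L/(2-L)$. By Theorem 4, its limiting worst-case risk over $\mathcal B_N$ is its nominal risk plus
$$\max_{O\ge1,\ d(O)\le2c}\Big\{\frac{(O-1)L}{2-L}+2c-d(O)\Big\},$$
which is nondecreasing in $L$.

In the scalar case, the filter of [1] multiplies the posterior variance by a constant greater than one. Its steady-state gain therefore exceeds the Kalman gain. For every $c>0$, its worst-case risk over $\mathcal B_N$ is consequently larger than that of the standard Kalman filter.

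## 7 Conclusion

The minimax error over memoryless sensors equals the value of a convex game involving a gain error, a white noise covariance and an interference spectrum. When the powers of $A$ are unbounded, one fixed nonlinearity can imitate all three, and the linear solution of the game is optimal even among adaptive estimators. Condition (12) tells exactly when linear Gaussian sensors account for the worst case.

Two questions are not settled here. One is the exact fixed-sensor value when the powers of $A$ are bounded and (12) fails. The other is an explicit form like (13) for several outputs.
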